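# Optimistic Policy Optimization Overfits in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard optimistic policy optimization algorithm combines a softmax actor with a truncated least-squares critic fitted to all past episodes. Its analysis breaks down in linear MDPs, because the actor ranges over a class with a large covering number. We prove that the algorithm itself fails. For every step size and every bonus coefficient of the usual size, there is a fixed linear MDP with three actions, known losses, and polylogarithmic dimension and horizon on which the regret over $K$ episodes is $K/\mathrm{polylog}(K)$. A larger bonus cannot restore the $\sqrt K$ rate. Against adaptive adversaries, we show that the best rate achievable by tuning is $\widetilde\Theta(K^{3/4})$.

## 1 Introduction

Optimistic policy optimization (OPPO) is the basic model of an actor-critic method that explores. After each episode, a critic evaluates the current policy on the stored transitions, subtracts a bonus, and truncates the result to the feasible range. The actor then takes a natural policy gradient step. This template attains $\widetilde O(\sqrt K)$ regret in tabular MDPs (Shani et al., 2020) and in linear mixture MDPs (Cai et al., 2020).

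In linear MDPs (Jin et al., 2020), the known guarantees concern modified algorithms. Zhong and Zhang (2023) update the policy in batches, and Liu et al. (2023) discard old data. Sherman et al. (2024) obtained the first $\sqrt K$ rate by replacing truncation with a reward-free warmup and rarely updating the bonus. Cassel and Rosenberg (2024) contract the features and reset the policy. These changes address the same difficulty: the regression targets depend on the data through the actor, and a sum of truncated critics is too complex for uniform convergence.

It was not known whether this difficulty belongs to the proof or to the algorithm. A large covering number says that some member of a class overfits, but the learning dynamics need not find that member. We show that they can find it, even in a fixed environment. The actor memorizes which states are in its replay buffer, the critic loses optimism, and the optimal action is never tried.

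### 1.1 Summary of contributions

Let $\eta$ be the step size and $\beta$ the bonus coefficient.

- **Near-linear regret in a fixed MDP (Theorem 1).** For all $\eta>0$ and $\beta\ge1$, OPPO has regret $K/(\beta\log K)^{O(1)}$ on some linear MDP with deterministic losses, under either full or bandit feedback. For $\beta=\mathrm{poly}(d,H,\log K)$, its sample complexity is exponential in a power of the problem size. On the same instances, optimistic value iteration and the algorithm of Sherman et al. have regret $\sqrt K\,\mathrm{polylog}(K)$.
- **No tuning is rate-optimal (Corollary 2).** For every $\eta>0$ and $\beta\ge1$, the regret on some fixed MDP is $K^{1/2+\Omega(1)}$.
- **The exact exponent against adaptive adversaries (Theorems 3 and 4).** The best tuning gives $\widetilde\Theta(K^{3/4})$. This remains true if truncation is relaxed to $[-H,H]$.

To our knowledge, these are the first regret lower bounds showing that the policy capacity obstruction is real. They concern a specific algorithm, and the hard instance depends on $(K,\eta,\beta)$. The exponent in Theorem 1 is large, so that result is asymptotic.

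### 1.2 Overview of techniques

A truncated linear function is a ReLU unit. The actor adds one such unit to its logits in every episode, so the logits form a two-layer network that can memorize states.

To turn memorization into regret, take two features $f_+,f_-$ with the same next-state distribution, and give the optimal action the component $f_+-f_-$. This component has no true effect. Its estimated effect is roughly

$$
\text{mean of }V^k\text{ over stored successors of }f_+\;-\;\text{mean of }V^k\text{ over stored successors of }f_- .
$$

If $V^k$ recognizes the first set of states, this difference can exceed the bonus. The optimal action then accumulates a penalty. Truncation prevents later optimistic estimates from repaying it.

The main task is to cause memorization in an MDP that is fixed before the data are drawn. We use the learner's own updates in three stages.

1. A decaying bonus acts as a clock. Together with the lag of the actor, it makes each of many final states have an elevated value during its own time slot.
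2. During such a pulse, at most one stored transition has a significant regression target. The fitted weights therefore point toward the features of the state where that transition began. Truncation suppresses the signal at all other states, and the actor records a mark at this one.
3. A later jump in a bonus converts the small marks into value differences of constant size.

An adaptive adversary can write the marks directly. A Fourier expansion stores $n$ states with total weight about $\sqrt n$, and $n\approx\beta^2$ states defeat the bonus. Avoiding the attack thus requires $\beta\gtrsim\eta K$. Balancing the usual costs $1/\eta$ and $\beta\sqrt K$ gives $K^{3/4}$.

### 1.3 Additional related work

**Policy optimization in linear MDPs.** The capacity problem is discussed by Zhong and Zhang (2023), Sherman et al. (2024), and Cassel and Rosenberg (2024), without a lower bound. Zhong and Zhang prove a $K^{3/4}$ bound with batching, and Theorem 4 obtains that exponent without it. Efficient $\sqrt K$ algorithms are now known even for adversarial bandit feedback (Kulkarni et al., 2026; Liu et al., 2026), using different estimators.

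**Lower bounds for policy gradient methods.** The exponential lower bounds of Li et al. (2021) and Huang et al. (2026) hold with exact gradients. The failure here is statistical, since natural policy gradient with exact action values has $\sqrt K$ regret. Our construction includes a standard combination lock (cf. Kakade and Langford, 2002), whose only role is to delay exploration.

**Overfitting and memorization.** Our construction is related in spirit to adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015), with the learner acting as the analyst. Fu et al. (2019) study overfitting in RL empirically. Fourier expansion into ridge functions and Maurey's sampling argument are classical (see Barron, 1993). Memorization with total weight about $\sqrt n$ appears in Bubeck et al. (2020).

## 2 Preliminaries

**Episodic linear MDPs.** An MDP has horizon $H$, $A$ actions, and a fixed initial state. It is linear if, for known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$,

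$$
\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\psi_h(\cdot),\qquad \ell_h^k(s,a)=\phi(s,a)^\top g_{k,h}\in[0,1].
$$

We require $\|g_{k,h}\|\le\sqrt d$, and $\|\int f\,d\psi_h\|\le\sqrt d$ whenever $\|f\|_\infty\le1$.

**Problem setup.** In the *fixed* setup, $g_{k,h}$ does not depend on $k$. The learner observes either this vector (full feedback) or the noiseless losses on its trajectory (bandit feedback). This is a special case of both setups of Sherman et al. (2024). In the *adaptive* setup, $g_{k,h}$ may depend on the first $k-1$ trajectories, and feedback is full.

**Learning objective.** Let $V^{k,\pi}$ be the expected total loss of policy $\pi$ under $\ell^k$. The regret is

$$
\mathrm{Reg}=\sum_{k=1}^K V^{k,\pi^k}-\min_\pi\sum_{k=1}^K V^{k,\pi}.
$$

**Additional notation.** We write $\phi_h^j=\phi(s_h^j,a_h^j)$, $\|x\|_B=\sqrt{x^\top Bx}$ and $[x]_+=\max\{x,0\}$. In error bounds, $x\pm y$ denotes a number in $[x-y,x+y]$.

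## 3 Algorithm and Main Results

The algorithm truncates to $[-c,C_h]$, where $0\le c\le H$ and $H-h+1\le C_h\le H$. The standard choice for losses in $[0,1]$ is $c=0$.

> **Algorithm 1: OPPO$(\eta,\beta,c)$.** Start from the uniform policy $\pi^1$. For $k=1,\dots,K$:
>
> 1. Roll out $\pi^k$ and set $V^k_{H+1}=0$.
> 2. For $h=H,\dots,1$, let $\Lambda_{k,h}=I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top$. Let $\hat g=g_{k,h}$ under full feedback, and $\hat g=\Lambda_{k,h}^{-1}\sum_{j<k}\phi_h^j\,\ell_h^j(s_h^j,a_h^j)$ under bandit feedback. Set
> $$\widetilde Q_h^k=\phi^\top\Big(\hat g+\Lambda_{k,h}^{-1}\sum_{j<k}\phi_h^jV_{h+1}^k(s_{h+1}^j)\Big)-\beta\|\phi\|_{\Lambda_{k,h}^{-1}}.$$
> Let $Q_h^k$ be its truncation to $[-c,C_h]$, and let $V_h^k(s)=\langle\pi_h^k(\cdot|s),Q_h^k(s,\cdot)\rangle$.
> 3. Update $\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\exp(-\eta Q_h^k(s,a))$.

**Theorem 1.** *Let $K\ge2$, $\eta>0$ and $\beta\ge1$. Put $L=\lceil\log_2K\rceil$ and $M=1000\lceil\beta\rceil L$. There is a fixed linear MDP with $A=3$, $H=L+10$, $d=O(L^2)$ and at most $M^8$ states on which OPPO$(\eta,\beta,0)$, under either type of feedback, satisfies*

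$$\mathrm{Reg}\ge K/M^{601}$$

*with probability at least $0.9$. If $K>M^{600}$, then on the same event every policy $\pi^1,\dots,\pi^K$ is suboptimal by at least $M^{-601}$.*

Both $d$ and $H$ can be taken to depend only on $K$. The theorem therefore covers tunings that depend on $(d,H,A,K)$.

**Corollary 2.** *For every $\eta>0$ and $\beta\ge1$, there is a fixed linear MDP with these $A,H,d$ on which OPPO$(\eta,\beta,0)$ has regret $\widetilde\Omega(K^{1/2+1/1204})$ with probability at least $0.9$.*

**Theorem 3.** *Let $K$ be sufficiently large, $c\in[0,3]$, $\eta>0$ and $\beta\ge(2c+1)^2$. There is an adaptive instance with $H=3$, $d=O(\log K)$ and $\log A=O(\log K)$ on which, with probability at least $0.9$,*

$$\mathrm{Reg}=\Omega(K^{3/4}/\log^4K).$$

*If $\beta\le\min\{K^{1/4},\eta K/\log^4K\}$, the bound improves to $\Omega(K)$.*

**Theorem 4.** *Let $\eta\le1$, $\delta\in(0,1)$, $\iota=\log(2dHK/\delta)$ and $\beta=C_0d^{3/2}H(1+\eta HK)\iota^2$, for a large universal constant $C_0$. On every adaptive instance, with probability at least $1-\delta$,*

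$$\mathrm{Reg}=O\big(H\log A/\eta+\beta H\sqrt{dK\iota}\big).$$

*For $\eta=K^{-3/4}$, this is $\widetilde O(d^2H^3K^{3/4})$.*

Theorems 3 and 4 are proved in Appendices B and C. Two questions remain open for fixed MDPs: the exact exponent when $c=0$, and whether $c>0$ permits the $\sqrt K$ rate.

### 3.1 Conventions for the hard instances

**Scaling.** We use $\varphi=2\phi$ and $\Gamma=4\Lambda=4I+\sum_j\varphi_j\varphi_j^\top$, which leaves predictions and bonuses unchanged. All our features have $\|\varphi\|\le2$. Each coordinate of $\varphi$ carries a loss in $[0,1]$ and a signed next-state measure of total variation at most $2$. Both are zero unless specified. Multiplying the dimension by at least 16 with unused coordinates gives the normalization of Section 2.

**Private coordinates.** A coordinate $e$ is *private* if every feature either equals $e$ or is orthogonal to it. If $e$ has been played $m$ times at a step, with successors $s_j'$, then

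$$
\widetilde Q(e)=\hat\ell+\frac{\sum_jV(s_j')}{m+4}-b(m),\qquad b(m):=\frac{\beta}{\sqrt{m+4}}. \tag{1}
$$

Here $\hat\ell$ is at most the true loss, with equality under full feedback.

**Sink and entries.** There is an absorbing, zero-loss sink $\bot$ with a private coordinate. By (1), $V(\bot)\in[-c,0]$.

All actions at the initial state share another private coordinate. Its step-dependent transitions keep the agent there until it *enters* some other state at some step. Any distribution over such entries at steps $2,\dots,H$ can be implemented this way. Entries are i.i.d. across episodes and do not depend on the policy.

**Scores.** The *score* of an action is $S_h^k(s,a)=\sum_{j<k}Q_h^j(s,a)$. Let $G=\lceil3\log K/\eta\rceil$. An action *trails* if its score exceeds that of another action at the same state by at least $G$. A trailing action has probability at most $K^{-3}$. We omit indices that are clear from context.

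## 4 Proof of Main Theorem

If $K\le M^{600}$, let two of the three initial actions cost 1 and let everything else cost 0. The first episode then proves Theorem 1. We henceforth assume $K>M^{600}$.

### 4.1 The instance

Set

$$
W=M^{15},\quad n=M^2,\quad n_F=6Ln,\quad k_0=W^{34},\quad \tau=W^{35}G,\quad T_i=2^iW^2\tau,
$$

$$
\alpha=W^{-1},\quad\theta=W^{-3},\quad\kappa=W^{-4},\quad\varepsilon=W^{-15},\quad\Delta=W^{-40}.
$$

For $1\le m\le M^5$,

$$
b(m-1)-b(m)\ge\frac{\beta}{2(m+4)^{3/2}}\ge2\beta M^{-8}. \tag{2}
$$

Thus $\rho_z:=2\alpha/(b(z-1)-b(z))\le\alpha M^8/\beta$ for $1\le z\le M^5$.

**The lock.** At steps $2,\dots,H-3$, a lock state offers the actions (continue, exit, exit). Continue and exit have private coordinates. Exit costs $\Delta$ and leads to $\bot$. Continue is free and stays in the lock, except that at step $H-3$ it leads to the *gate*.

**The gadget.** For each *group* $i\in[L]$ there are $M^7$ *cells* $(i,y)$, $M^5-1$ *pulse states* $(i,z)$, a *tick* state and a *trigger* state. There are also two *feeders* $F_\pm$ and two *calibration* states. All remaining features have the form

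$$
[\ell;x]:=(1-\ell)e_0+\ell e_1+x.
$$

Both $e_0$ and $e_1$ lead to $\bot$, and $e_1$ has loss 1. The vector $x$ lies in the span of the following mutually orthogonal parts:

- coordinates $f_+,f_-$, each with measure $\mathrm{Unif}(\text{all cells})-\delta_\bot$;
- coordinates $f_i$, with measure $\mathrm{Unif}(\text{pulse states of group }i)-\delta_\bot$;
- coordinates $r_i$ and $o_i$;
- for each group, a block containing unit *codes* $u_{i,y}$ with $|\langle u_{i,y},u_{i,y'}\rangle|\le1/20$ for $y\ne y'$.

Normalized random sign vectors give such codes in dimension $O(\log M)=O(L)$, so $d=O(L^2)$. The feature $[\ell;x]$ has loss $\ell$. The actions, in order, are as follows.

| State | Step | Actions |
|---|---|---|
| gate | $H-2$ | star $[0;f_+-f_-]$; exit (twice) |
| $F_\pm$ | $H-2$ | feed $[b(n_F)+\theta;f_\pm]$; idle $[\varepsilon;0]$ (twice) |
| cell $(i,y)$ | $H-1$ | send $[b(n)+\theta;f_i+\kappa u_{i,y}]$; read $[\beta\kappa/2-\kappa^2\alpha/8;\kappa u_{i,y}]$; hold $[1/2+\varepsilon;r_i/\beta]$ |
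| trigger $i$ | $H-1$ | $[0;r_i]$ (all actions) |
| pulse $(i,z)$ | $H$ | fire $[\rho_zb(z)+\alpha;\rho_zo_i]$; rest $[\theta;0]$ (twice) |
| tick $i$ | $H$ | $[0;o_i]$ (all actions) |
| calibration | last three | $[0;0]$ at one state, $[1;0]$ at the other |

Feed leads to a uniform cell, and send leads to a uniform pulse state of its group. All other actions in the table lead to $\bot$. All losses lie in $[0,1]$.

**Entries.** The lock is entered at step 2 with probability $1/4$. Each calibration state is entered at each of the last three steps with probability $1/10$.

A *rare entry of period $T$* has probability $1/(M^6T)$. The rare entries are $F_+$, $F_-$, tick $i$ and trigger $i$, with periods $\tau$, $W\tau$, $T_i$ and $WT_i$ respectively. The remaining probability goes to $\bot$.

### 4.2 The good event

Draw in advance an infinite sequence of entries, the cells produced by successive feeds, and the pulse states produced by successive sends in each group.

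Select actions by inverting their distribution function, in the listed order, at independent uniform *action variables*. These variables are indexed by episode and step. At cells, they are instead indexed by the total number of cell visits so far.

**Lemma 5 (The good event).** *With probability at least $0.9$, all of the following hold.*

- **(E1)** *For each rare entry of period $T$, the episodes $t_1<t_2<\cdots$ of its first $M^5$ occurrences satisfy $t_j-t_{j-1}\ge T$ and $t_j\le WT/M$, where $t_0=0$.*
- **(E2)** *For every $k$, at most $k/\tau$ of the first $k$ entries are rare. For $k\ge k_0$, each of the six calibration entries occurs at least $k/20$ times among them.*
- **(E3)** *The first $2n_F$ cells are distinct. So are the first $n$ pulse states of each group.*
- **(E4)** *For each $i$, at least $n$ of the first $n_F$ cells belong to group $i$ and have action variable at most $1/3$.*
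- **(E5)** *All action variables used in the $K$ episodes lie in $(2K^{-3},1-2K^{-3})$. In no episode are the variables of steps $2,\dots,H-3$ all at most $1/2$.*

Lemmas 5, 6 and 8 are proved in Appendix A. The rest of the argument is deterministic on the good event. By (E5), a first or last action that trails is never selected. Also, the first action is selected whenever the other two trail.

A *mishap* is a play of star, a play of hold, an $(n_F+1)$-st feed at one feeder, or an $(n+1)$-st send in one group. Let $K'$ be the first episode with a mishap, or $K$ if there is none. **All statements below concern episodes $k\le K'$**, whose datasets contain no mishap. We will show that episode $K'$ has no mishap either, so that $K'=K$.

### 4.3 How the actor memorizes the data

The calibration states let us ignore the coordinates $e_0,e_1$ in the regression. For an action $[\ell;x]$ at step $h\ge H-2$, define

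$$
R=\ell+x^\top D^{-1}\sum_jx_jV_{h+1}^k(s_j')-\beta\|x\|_{D^{-1}},\qquad D=4I+\sum_jx_jx_j^\top .
$$

The sums run over earlier plays of features $[\ell_j;x_j]$ at step $h$.

**Lemma 6 (Decoupling).** *We always have $\widetilde Q\le R+W^{-16}$. If $k>k_0$, then also $\widetilde Q\ge R-W^{-16}$.*

We use this lemma whenever we pass from $R$ to $Q$. All rare entries occur after episode $k_0$.

**Lemma 7 (Pulses).** *Let $t_z$ be the episode of the $z$-th tick of group $i$. The value $V_H^k$ of pulse state $(i,z)$ is*

- *at most $3\theta$ for $k$ outside its slot $(t_z,t_{z+1}]$;*
- *at most $1.01\alpha$ throughout the slot;*
- *at least $0.98\alpha$ in the first $\theta T_i$ episodes of the slot.*

*Proof.* At step $H$, the matrix $D$ is diagonal. After $m$ ticks, its $o_i$ entry is $4+m+\omega$, where $0\le\omega\le n\max_z\rho_z^2$ accounts for plays of fire. Since $|b'|\le\beta/16$,

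$$
R(\text{fire})=\alpha+\rho_z(b(z)-b(m))\pm\alpha^3M^{26}.
$$

The main term is at most $-\alpha$ for $m<z$, equals $\alpha$ for $m=z$, and increases with $m$. Hence $Q(\text{fire})=0$ for $k\le t_z$. It is at least $0.99\alpha$ afterwards, and at most $1.01\alpha$ during the slot. Also, $Q(\text{rest})\le2\theta$ always, and $Q(\text{rest})\ge\theta/2$ for $k>k_0$. This proves the upper bounds up to the end of the slot.

After the slot, (E1) gives

$$S(\text{fire})-S(\text{rest})\ge0.99\alpha T_i-2\theta WT_i\ge G.$$

So $V\le2\theta+HK^{-3}\le3\theta$.

In the first $\theta T_i$ episodes of the slot, $S(\text{rest})\ge\theta T_i/4$ and $S(\text{fire})\le1.01\alpha\theta T_i$. Both copies of rest trail, so $V\ge0.98\alpha$. ∎

**Lemma 8 (Estimates at a cell).** *Fix a cell of group $i$ with code $u$. Let $u_1,\dots,u_m$ be the codes of the earlier sends in this group, and let $\xi_j$ be the current value of the pulse state that followed send $j$. Put $\bar u=\sum_ju_j/(m+4)$, and let $m'$ count the earlier visits to trigger $i$. Then*

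$$
\begin{aligned}
R(\text{send})&=\theta+b(n)-b(m)+\frac{\sum_j\xi_j}{m+4}\pm\frac\theta4,\\
R(\text{read})&=\frac{\kappa^2}{4}\Big(X-\frac\alpha2\pm\frac{\alpha}{200}\Big),\qquad X:=\sum_j\langle u,u_j-\bar u\rangle\,\xi_j,\\
R(\text{hold})&=\frac12+\varepsilon-\frac1{\sqrt{m'+4}}.
\end{aligned}
$$

We record two consequences. First, the terms with $\xi_j\le3\theta$ contribute at most $6n\theta\le\alpha/100$ in absolute value to $X$. Second, before the trigger we have $Q(\text{hold})\le2\varepsilon$, with $Q(\text{hold})\ge\varepsilon/2$ for $k>k_0$. After the trigger, $Q(\text{hold})\in[1/20,1]$.

**Lemma 9 (Data collection).** *Feed is played on exactly the first $n_F$ visits to each feeder, all by episode $W^2\tau$. Hold is never played. Each group has exactly $n$ sends, all at cells reached from $F_+$ and all by episode $W\tau$.*

*Proof.* There are no ticks or triggers up to episode $W^2\tau$. In this period, Lemmas 7 and 8 give $Q(\text{read})=0$ and $V\le5\theta$ at every cell. With (2), they also give $Q(\text{send})=0$ while the group has fewer than $n$ sends.

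At a feeder with $m$ earlier feeds,

$$
R(\text{feed})=\theta+b(n_F)-b(m)+\frac{\sum_jV(s_j')}{m+4}.
$$

By (2), $Q(\text{feed})=0$ while $m<n_F$ and $k\le W^2\tau$. From episode $\tau$ on, idle has score at least $\varepsilon(\tau-k_0-1)/2\ge G$. By (E1), the first $n_F$ visits occur in $[\tau,W^2\tau]$. They therefore all play feed.

Once $m=n_F$, we have $Q(\text{feed})\ge\theta/2$, because values are nonnegative. If the feeder has period $T$, then at its next visit

$$
S(\text{feed})-S(\text{idle})\ge\theta(T-1)/2-2\varepsilon WT\ge G.
$$

The difference only grows afterwards, so feed is never played again.

There are thus $2n_F$ cell visits, spaced at least $\tau$ apart. Those from $F_+$ come first, by episode $W\tau$. At each visit, read has score zero and hold has score at least $G$.

While a group has fewer than $n$ sends, send has score zero, and hence probability at least $1/3$. By (E4), the group reaches $n$ sends among the cells from $F_+$. From then on $Q(\text{send})\ge\theta/2$, so send trails at all later cell visits. ∎

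Call a cell *sent* if send is played there. The next lemma shows that the estimated value function recognizes this random set.

**Lemma 10 (Memorization).** *For $k>W^2\tau$, every unsent cell has value at most $2HK^{-3}$. For each $i\in[L]$, there are $W^{-13}T_i$ consecutive episodes in $(W^2\tau,W^2T_i]$ in which every sent cell of group $i$ has value at least $1/21$.*

*Proof.* For $k>W^2\tau$, each group has $m=n$ sends, with distinct codes. Hence $|\langle u,\bar u\rangle|\le1/20+1/n\le0.06$ for every code $u$ of the group. By (E3) and Lemma 7, at most one $\xi_j$ exceeds $3\theta$ at any time.

At an unsent cell,

$$X\le0.11\cdot1.01\alpha+0.01\alpha<0.13\alpha.$$

So read has estimate zero in every episode. Both send and hold trail after episode $W^2\tau$, which proves the first claim.

Now consider the cell of send $j$. In the first $\theta T_i$ episodes of its successor's slot,

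$$
X\ge0.94\cdot0.98\alpha-0.01\alpha\ge0.91\alpha,
$$

so $Q(\text{read})\ge\kappa^2\alpha/10$. All slots end before episode $WT_i$. From then on,

$$
S(\text{read})\ge\kappa^2\alpha\theta T_i/10=W^{-12}T_i/10,\qquad S(\text{send})\ge\theta T_i .
$$

Trigger $i$ is first visited in an episode $t\in[WT_i,W^2T_i/M]$. In the next $W^{-13}T_i$ episodes,

$$
S(\text{hold})\le2\varepsilon W^2T_i+W^{-13}T_i=3W^{-13}T_i .
$$

Thus send and read trail, while $Q(\text{hold})\ge1/20$. This proves the second claim. ∎

### 4.4 Concluding the proof

*Proof of Theorem 1.* By Lemma 9, the only mishap left to exclude is a play of star.

**Loss of optimism.** Consider the episodes given by Lemma 10 for group $i$. Of the $n_F$ successors of $f_+$, at least $n$ have value at least $1/21$, and the rest have nonnegative value. All successors of $f_-$ are unsent, by (E3). Therefore

$$
R(\text{star})\ge\frac{n}{21(n_F+4)}-2HK^{-3}-\sqrt2\,b(n_F)\ge\frac1{147L}-2HK^{-3}-\frac1{1000L}.
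$$

It follows that $Q(\text{star})\ge1/M$ in these episodes. Since $Q\ge0$ in all episodes,

$$
S^k(\text{star})\ge W^{-14}T_i\qquad\text{for }k>W^2T_i. \tag{3}
$$

**Late episodes.** By (1), $Q^k(\text{exit})\le[\Delta-b(k)]_+$ at every step. Each episode $k>W^2T_1$ lies in $(W^2T_i,2W^2T_i]$ for some $i\in[L]$. There $S(\text{exit})\le2W^{-38}T_i$. By (3), star trails and is not played.

**Early episodes.** Suppose $k\le W^2T_1=2W^{39}G$.

- If $\eta\le1$, then $\eta G\le M$, so $\eta S(\text{exit})\le2M/W\le1/2$.
- If $\eta>1$, then $G\le M$ and $k\le W^{40}$. Hence $b(k)\ge\Delta$ and $S(\text{exit})=0$.

In both cases, continue has probability at most $1/(1+2e^{-1/2})<1/2$ at each step of the lock. By (E5), the gate is not reached.

**Regret.** No mishap occurs, so $K'=K$. Starting from the lock, every $\pi^k$ exits with probability at least $1/2$, at cost $\Delta$. Continuing to the gate and playing star costs nothing.

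An optimal policy is optimal from every entry, and the lock is entered with probability $1/4$. Each $\pi^k$ is therefore suboptimal by at least $\Delta/8\ge M^{-601}$. ∎

*Proof of Corollary 2.* If $\beta\le K^{1/1204}$, apply Theorem 1. Otherwise, give the initial state three private actions leading to $\bot$, with losses $0,\Delta',\Delta'$, where $\Delta'=\min\{1,b(K)\}$. By (1), all estimates are truncated to zero. The policy stays uniform, and the regret is $2K\Delta'/3=\Omega(K^{1/2+1/1204})$. ∎

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.
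- Q. Cai, Z. Yang, C. Jin, Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.
- A. Cassel, A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. NeurIPS, 2024.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- J. Fu, A. Kumar, M. Soh, S. Levine. Diagnosing bottlenecks in deep Q-learning algorithms. ICML, 2019.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
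- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. COLT, 2021.
- H. Liu, C.-Y. Wei, H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
- Q. Liu, G. Weisz, A. György, C. Jin, C. Szepesvári. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. NeurIPS, 2023.
- L. Shani, Y. Efroni, A. Rosenberg, S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.
- U. Sherman, A. Cohen, T. Koren, Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. ICML, 2024.
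- H. Zhong, T. Zhang. A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. NeurIPS, 2023.

## A Deferred Proofs

### A.1 Proof of Lemma 5

For a rare entry of period $T$, each gap is shorter than $T$ with probability at most $M^{-6}$. Also $\mathbb E\,t_{M^5}=M^{11}T$. By Markov's inequality and a union bound, (E1) fails with probability at most $(2L+2)\cdot2/M\le0.008$.

The total probability of a rare entry is at most $2/(M^6\tau)$. Averages of i.i.d. variables form a reverse martingale, so Doob's maximal inequality bounds the failure probability of the first part of (E2) by $2M^{-6}$. Chernoff's bound gives $6\sum_{k\ge k_0}e^{-k/80}$ for the second part.

Counting pairs, (E3) fails with probability at most $2n_F^2/M^7+L/M\le0.002$. Each count in (E4) is binomial with mean $2n$, so (E4) fails with probability at most $Le^{-n/4}$. Finally, (E5) fails with probability at most $4(H+1)K^{-2}+K2^{-L-6}\le0.02$. The sum is below $0.1$. ∎

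### A.2 Proof of Lemma 6

Private coordinates form separate blocks of $\Gamma$, so we may ignore them.

For $k\le k_0$, only calibration samples remain, by (E2). Then $\Gamma$ is diagonal, the successor values are zero, the estimated loss is at most $\ell$, and the bonus is at least $\beta\|x\|/2$. Hence $\widetilde Q\le R$.

For $k>k_0$, apply Lemma 11 with $p$ the $(e_0,e_1)$ part of the feature. By (E2),

$$
0\preceq\Gamma^{-1}-(0\oplus D^{-1})\preceq\zeta I,\qquad \zeta:=20/k_0+20/\tau\le40W^{-34}.
$$

This changes the bonus by at most $2\beta\sqrt\zeta$. At most $2n_F$ samples have a nonzero successor value, so it changes the regression by at most $8n_FH\zeta$. The bandit loss estimate is $\ell-4\varphi^\top\Gamma^{-1}e_1=\ell\pm8\zeta$. These errors sum to less than $W^{-16}$. ∎

### A.3 Proof of Lemma 8

At step $H-1$, the matrix $D$ has one block for each $r_i$, and one for $f_i$ together with the codes of group $i$. Only triggers contribute to the former, and their successor value is zero. This gives the formula for hold.

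The other block differs from $\mathrm{diag}(m+4,4I)$ by at most $\kappa n+2n_F\kappa^2\le2\kappa M^2$ in operator norm. Both matrices dominate $4I$. Hence any two send vectors $x,x'$ of the group satisfy

$$
x^\top D^{-1}x'=\frac1{m+4}\pm\kappa M^2 .
$$

Since $\xi_j\le1$, the resulting error in the regression is at most $n\kappa M^2=\kappa M^4$. The error in the bonus is at most $\beta\kappa M^2\sqrt{n+4}\le\kappa M^4$. Their sum is below $\theta/4$, which gives the formula for send.

For read, the Schur complement of the $f_i$ entry is

$$
\Sigma=4I+\kappa^2\Big(\sum_{\text{sends and reads}}u'u'^\top-(m+4)\bar u\bar u^\top\Big).
$$

It satisfies $4I\preceq\Sigma\preceq(4+\kappa^2M^3)I$. Block inversion gives

$$
\|\kappa u\|_{D^{-1}}=\kappa\|u\|_{\Sigma^{-1}},\qquad(\kappa u)^\top D^{-1}(f_i+\kappa u_j)=\kappa^2u^\top\Sigma^{-1}(u_j-\bar u).
$$

Reads have successor value zero. Replacing $\Sigma$ by $4I$ changes the bonus by at most $\kappa^3M^4$, and the regression by at most $\kappa^4M^5$. Their sum is below $\kappa^2\alpha/800$. Substituting the loss of read completes the proof. ∎

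## B Proof of Theorem 3

Asymptotic notation refers to $K\to\infty$, with universal constants. Note that $\beta\ge4c+1$.

### B.1 The gate and two simple regimes

Let $A=2K^3$. A gate is entered at step 2 with probability $1/1000$. Its first action, star, has feature $e_\star+\rho v$. All its other actions are exits and share a private coordinate. Both $e_\star$ and exit lead to $\bot$. A calibration state with feature $e_\star$ is entered at step 2 with probability $1/4$. Unassigned entry probability goes to $\bot$.

Let $N_\star$ and $N_{\rm ex}$ count the earlier plays of $e_\star$ and of exit. By the gambler's ruin formula and Chernoff's bound, with probability at least $0.99$,

$$
N_\star\ge N_{\rm ex}\ \text{ always},\qquad N_\star\ge K/9\ \text{ and }\ N_{\rm ex}\le K/500\ \text{ for }k>K/2. \tag{4}
$$

Let $V_\bot=V_3^k(\bot)\in[-c,0]$ and $\tilde b(N)=b(N)+4V_\bot/(N+4)$. Since $\beta\ge4c$, this function is decreasing in $N$ and lies between $b/2$ and $b$. By (1),

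$$
\widetilde Q(\text{exit})=\ell_{\rm ex}+V_\bot-\tilde b(N_{\rm ex}),\qquad\text{so}\qquad Q(\text{exit})\le\ell_{\rm ex}. \tag{5}
$$

First take $\rho=0$ and $\ell_\star=0$, so that the same formula holds for star, with count $N_\star$.

**Small steps.** Set $\ell_{\rm ex}=1$. For $k\le1+1/\eta$, star has probability at most $e^6/A$. The regret is $\Omega(\min\{K,1/\eta\})$.

**Large bonuses.** Set $\ell_{\rm ex}=0$ for $k\le K/2$, and $\ell_{\rm ex}=\min\{1,\beta/\sqrt K\}$ afterwards. By (4), $\tilde b(N_{\rm ex})-\tilde b(N_\star)\ge\ell_{\rm ex}$ in every episode. So star always has probability at most $1/A$, and the regret is $\Omega(\min\{K,\beta\sqrt K\})$.

These cases cover $\eta<K^{-3/4}\log^4K$ and $\beta>K^{1/4}$. It remains to prove linear regret when $\beta\le\min\{K^{1/4},\eta K/\log^4K\}$.

### B.2 The memorization instance

Take $\rho=1/(200\beta)$ and $n=\lceil C_1\beta^2\rceil$. Choose a large constant $C_1$, and then a large constant integer $m_0$. Let $m\ge m_0$ be minimal with $2^m\ge10^4n$. Thus $2^m=O(\beta^2)$ and $m=O(\log K)$.

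Each of two feeders $F_\pm$ is entered at step 2 with probability $n/K$. All its actions have feature $f\pm v/\sqrt n$, where $f$ leads to a uniform cell $y\in\{0,1\}^m$.

The *label* $i(y)$ of a cell consists of its first $m_0$ bits. Half the actions at a cell have type $+$, and half have type $-$. Their features are

$$
\frac12a_{\pm,i(y)}+\frac1{2m}\sum_{j=1}^m a'_{\pm,j,y_j}+\rho'r_{i(y)},\qquad\rho'=\frac{2c+1}\beta .
$$

Here the $a$, $a'$ and $r$ vectors are distinct coordinates. Each $a$ or $a'$ coordinate leads to $\bot$ and is the feature of a calibration state at step 3. These states share entry probability $1/4$ equally.

Phase I consists of the first $\lfloor0.96K\rfloor$ episodes. Put $\sigma(y)=1$ if $y$ is reached from $F_+$ in Phase I, and $\sigma(y)=-1$ otherwise. With probability at least $0.9$, (4) and all of the following hold.

1. Each feeder is entered between $0.95n$ and $0.97n$ times in Phase I, and at most $0.05n$ times later.
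2. At most $0.01n$ Phase I successors of $F_-$ have $\sigma=1$.
3. Each label is visited at most $s:=\beta^2/(2c+1)^3$ times.
4. Each step-3 calibration state is entered $\Omega(K/m)$ times by episode $K/2$.
5. All action variables at step 2 exceed $1/A$.

Items 1 and 4 follow from Chernoff's bound, and item 5 from a union bound. Item 2 follows from Markov's inequality, since the expected count is at most $n^2/2^m$. For item 3, note that $s\ge1$. A label with more than $s$ visits creates at least $s^2/2$ ordered collisions. The expected number of collisions is at most $4n^22^{-m_0}$, and $n/s=O(C_1)$.

We work on this event and show inductively that $S(\text{star})\ge S(\text{exit})$. By item 5, star is then never played, as the calculations below assume.

**Control of the cell estimates.** If label $i$ has $n_i$ earlier visits, let

$$
B_i=\frac{2c+1}{\sqrt{4+n_i\rho'^2}}\in\Big[c+\frac14,\;c+\frac12\Big],
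$$

where the inclusion follows from item 3. Apply Lemma 11 with $x=\rho'r_i$. The vector $C^\top D^{-1}x$ is a nonnegative combination of the $p_j$ with total weight at most 1, so $\|J\varphi\|\le2$. The bonus at a cell is therefore always at least $B_i$. For $k>K/2$, it is at most $B_i+\epsilon_0$, where $\epsilon_0=O(\beta^2m/K)$.

For either type, consider any function $\lambda(y)=\frac1m\sum_j\lambda_j(y_j)$ with $|\lambda_j|\le1/4$. The adversary can put loss $2(B_i-c-1/4)$ on $a_{\pm,i}$, and loss $1/2+2\lambda_j(t)$ on $a'_{\pm,j,t}$. These losses lie in $[0,1]$. For $k>K/2$, they give

$$
Q(y,\pm)=-c+[\lambda(y)]_+\pm\epsilon_0. \tag{6}
$$

**The estimate of star.** Let $(s_j,y_j)_{j\le N}$ be the signs and successors of the earlier feeder visits, and put $\bar s=\sum_js_j/(N+4)$. Inverting the $(f,v)$ block gives

$$
\widetilde Q(\text{star})\ge\ell_\star+V_\bot-\tilde b(N_\star)+Z-\frac1{400},\qquad Z=\frac{\rho}{\Xi\sqrt n}\sum_j(s_j-\bar s)V(y_j). \tag{7}
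$$

Here $\Xi=4+(N-(N+4)\bar s^2)/n\in[4,7]$, and $1/400=\beta\rho/2$ bounds the bonus due to $v$. Note that $\sum_j(s_j-\bar s)=4\bar s$.

The sink has at least $N_\star$ visits at step 3. Hence $V_\bot-\tilde b(N_\star)=o(1)$ for $k>K/2$.

### B.3 The three phases

**Phase I: collection.** Set $\ell_\star=1/100$ and all other losses to zero. Every cell estimate equals $-c$, so $|Z|\le\rho c\le1/800$. By (4), (5) and (7), $Q(\text{star})\ge Q(\text{exit})$ throughout. For $k>K/2$, the difference is at least $1/200$. The phase ends with

$$S(\text{star})-S(\text{exit})\ge0.002K.$$

**Phase II: writing.** Set both gate losses to zero. For $I\subseteq[m]$, write $y_I=\sum_{j\in I}y_j$. On the cube,

$$
(-1)^{y_I}=1-2[y_I]_++4\sum_{t=1}^{m-1}(-1)^{t+1}[y_I-t]_+ .
$$

By Parseval's identity, the Fourier coefficients of $\sigma$ have $\ell_1$ norm at most $2^{m/2}$. For any $\mu>0$, we may therefore write

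$$
\mu\sigma=\sum_u w_u[\lambda_u]_+,\qquad\sum_u|w_u|\le16m^22^{m/2}\mu,
$$

with at most $m2^m+1$ terms. Each $\lambda_u$ is either $(y_I-t)/(4m)$ or the constant $1/(4m)$, and so is admissible in (6).

For each nonzero $w_u$, spend $\lceil|w_u|\rceil$ episodes applying $\lambda_u|w_u|/\lceil|w_u|\rceil$. Apply it to type $-$ if $w_u>0$, and to type $+$ otherwise. Apply $\lambda=0$ to the other type.

With $\mu=K/(10^5m^22^{m/2})$, the phase takes at most $K/3000$ episodes. It ends with

$$
S(y,-)-S(y,+)=\mu\sigma(y)\pm2K\epsilon_0 . \tag{8}
$$

We have $\mu=\Omega(K/(\beta\log^2K))$. Our assumption on $\beta$ gives $K\epsilon_0=o(\mu)$ and $G=o(\mu)$. During this phase, the score difference at the gate falls by at most $cK/3000\le0.001K$, so it stays positive.

**Phase III: exploitation.** Set $\ell_\star=0$ and $\ell_{\rm ex}=1/2$. Repeat a cycle of eight episodes with constant functions in (6). Use $(\lambda_+,\lambda_-)=(1/28,0)$ seven times, and then $(0,1/4)$ once.

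The two types receive equal totals in each cycle, so (8) persists with error $o(\mu)$. At every cell $y$, the actor thus plays type $\sigma(y)$ with probability at least $1-K^{-3}$.

In the first seven episodes of a cycle,

$$V(y)=-c+\tfrac1{28}\mathbf 1\{\sigma(y)=1\}+o(1).$$

Items 1 and 2 give $|\bar s|\le0.04$ and

$$
\sum_j(s_j-\bar s)\mathbf 1\{\sigma(y_j)=1\}\ge0.96\cdot0.95n-1.04\cdot0.06n\ge0.84n .
$$

For large $C_1$, it follows that

$$Z\ge\frac{\rho\,(0.03n-12-o(n))}{7\sqrt n}\ge2.$$

Hence $Q(\text{star})\ge1$ in these seven episodes, and $Q(\text{star})\ge-3$ in the eighth. Since $Q(\text{exit})\le1/2$, the score difference never falls below its value at the start of the cycle. This completes the induction.

**Regret.** Compare the learner with a policy that always plays star. Summed over all episodes, star costs at most $0.0096K$, while exit costs at least $0.0195K$. The only other states where actions matter are cells, which are reached with probability $2n/K$. Thus

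$$
\mathrm{Reg}\ge\frac{0.0099K-1}{1000}-2n=\Omega(K).\qquad∎
$$

## C Proof of Theorem 4

Put $B=H(1+\eta HK)$, $R_0=\sqrt d(1+\beta)+HK$ and $\iota'=\log(2R_0BK/\delta)=O(\iota+\log C_0)$.

**Covering the value functions.** Fix a step. Let $\mathcal Q$ consist of the truncations of the functions $x\mapsto x^\top w-\|Ux\|$ on the unit ball, with $\|w\|,\|U\|_F\le R_0$. This class contains zero and every critic of the algorithm. Its members are bounded by $H$ and are $2R_0$-Lipschitz. Its sup-norm covering numbers satisfy

$$\log\mathcal N_\epsilon(\mathcal Q)\le2d^2\log(1+4R_0/\epsilon).$$

Every estimated value function belongs to the class $\mathcal V$ of functions

$$
s\mapsto\Big\langle\mathrm{softmax}\big(-\eta K\,\bar q(\phi(s,\cdot))\big),\;q(\phi(s,\cdot))\Big\rangle,\qquad q\in\mathcal Q,\quad\bar q\in\mathrm{conv}\,\mathcal Q .
$$

Changing $\bar q$ by $\epsilon'$ in sup norm changes this function by at most $2\eta KH\epsilon'$.

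Sample members of $\mathcal Q$ from the mixture defining $\bar q$. By Hoeffding's inequality and a union bound over an $\epsilon'/(8R_0)$-net of the ball, some average of

$$O\big(H^2d\log(1+16R_0/\epsilon')/\epsilon'^2\big)$$

members is within $\epsilon'$ of $\bar q$. Take $\epsilon'=\epsilon H/(8B)$, round each member to an $\epsilon'$-net of $\mathcal Q$, and round $q$ to an $\epsilon/2$-net. This gives

$$
\log\mathcal N_\epsilon(\mathcal V)=O(d^3B^2\iota'^2/\epsilon^2)\qquad\text{for }1/K\le\epsilon\le H .
$$

**Chaining.** Use nets at the scales $\epsilon_j=H2^{-j}$, down to a scale in $[1/K,2/K)$. Each $V\in\mathcal V$ is a sum of $O(\iota')$ differences of consecutive net points, plus a remainder of sup norm at most $2/K$. The difference at scale $j$ has sup norm at most $3\epsilon_j$.

Apply Lemma 12 to all such differences, with a union bound over scales and steps. With probability at least $1-\delta/2$, each contributes $O(d^{3/2}B\iota')$ to the self-normalized error. The remainder contributes at most $4/\sqrt K$, and the ridge bias at most $H\sqrt d$.

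For large $C_0$, the total is at most $\beta$. Thus, for all $k$ and $h$, the regression estimate of $\mathbb P_hV_{h+1}^k$ has error at most $\beta\|\phi\|_{\Lambda_{k,h}^{-1}}$.

**Regret.** By backward induction, $\ell_h^k+\mathbb P_hV_{h+1}^k\in[-c,H-h+1]$ and

$$
0\le e_h^k:=\ell_h^k+\mathbb P_hV_{h+1}^k-Q_h^k\le2\beta\|\phi\|_{\Lambda_{k,h}^{-1}} .
$$

The extended value difference lemma (Cai et al., 2020; Shani et al., 2020) states that, for every $\pi$,

$$
V^{k,\pi^k}-V^{k,\pi}=\sum_h\Big(\mathbb E_{\pi^k}e_h^k-\mathbb E_\pi e_h^k+\mathbb E_\pi\langle Q_h^k,\pi_h^k-\pi_h\rangle\Big).
$$

Sum over $k$. The elliptical potential bound is $\sum_k\|\phi_h^k\|_{\Lambda_{k,h}^{-1}}\le\sqrt{2dK\log(1+K)}$. Together with Azuma's inequality, it bounds the first term by $O(\beta H\sqrt{dK\iota})$, with probability at least $1-\delta/2$. The second term is nonpositive.

Exponential weights with losses in $[-H,H]$ has regret at most $\log A/\eta+\eta H^2K/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Applying this at each state bounds the third term by $H\log A/\eta+\eta H^3K/2$. Since $\eta H^3K=O(\beta H)$, the theorem follows. ∎

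## D Auxiliary Lemmas

**Lemma 11.** *Let $\Gamma=4I+\sum_j\varphi_j\varphi_j^\top$, where $\varphi_j=(p_j,x_j)$ and $\|p_j\|\le1$. Suppose that at most $r$ samples have $x_j\ne0$, and that $\sum_{j:x_j=0}p_jp_j^\top\succeq qI$. Put $D=4I+\sum_jx_jx_j^\top$, $C=\sum_jx_jp_j^\top$ and $J=(I,\,-C^\top D^{-1})$. Then*

$$
0\preceq\Gamma^{-1}-(0\oplus D^{-1})\preceq\frac{J^\top J}{q+4},\qquad\|J\|^2\le1+r .
$$

*Proof.* Block inversion gives $\Gamma^{-1}=(0\oplus D^{-1})+J^\top\Sigma^{-1}J$, where

$$\Sigma=4I+\sum_jp_jp_j^\top-C^\top D^{-1}C.$$

For any matrix $X$, we have $X(4I+X^\top X)^{-1}X^\top\preceq I$. Taking the nonzero $x_j$ as the rows of $X$ yields

$$C^\top D^{-1}C\preceq\sum_{j:x_j\ne0}p_jp_j^\top\preceq rI.$$

Hence $\Sigma\succeq(q+4)I$, and $JJ^\top=I+C^\top D^{-2}C\preceq(1+r)I$. ∎

**Lemma 12 (Special case of Abbasi-Yadkori et al., 2011, Theorem 1).** *Fix $h$ and a function $f$ with $\|f\|_\infty\le\sigma$. With probability at least $1-\delta$, for all $k\le K$,*

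$$
\Big\|\sum_{j<k}\phi_h^j\big(f(s_{h+1}^j)-\mathbb P_hf(s_h^j,a_h^j)\big)\Big\|_{\Lambda_{k,h}^{-1}}^2\le\sigma^2\big(d\log(1+K)+2\log(1/\delta)\big).
$$
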